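\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\W{\mathscr{W}}
\def\F{\mathscr{F}}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{\bf Almost Sure Sampled-Data Consensus Is Undecidable on Directed Networks with Two Unreliable Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether almost sure consensus of sampled-data single integrators can be decided from the network. We show that it cannot when perfectly reliable and unreliable links coexist. Fix any rational failure and recovery rates in $(0,1)$ for two-state Markov links; independent packet drops are a special case. There is then an integer $D_0$ such that, for every sampling interval $1/D$ with $D$ a multiple of $D_0$, deciding almost sure consensus is equivalent to the halting problem. This holds for unweighted directed graphs with a spanning tree and in-degrees at most $D+1$, in which two links are unreliable and the others never fail. The degree bound is sharp, since the problem is decidable for in-degrees at most $D$. For the same networks, no sound test recognizes every case of almost sure divergence, and the settling time has no computable bound in terms of the network size.
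\end{abstract}

\section{Introduction}

Consensus over random networks is well understood when every update is a convex combination. For independent or ergodic graph sequences with positive self-weights, almost sure consensus reduces to connectivity of the mean graph \cite{HM,TJ08,TJ10}. Even under arbitrary switching among finitely many stochastic matrices, consensus is decidable, although NP-hard \cite{BO}.

Sampling can destroy this convexity, because a node that holds its input too long overshoots its neighbors. Wu, Meng, Yang, Shi and Johansson \cite{Wu} studied this effect for independent and Markovian links. They characterized mean-square consensus by a spectral radius. For almost sure consensus and almost sure divergence they gave separate sufficient conditions, with a gap between them. Conditions of the same two kinds are known for repulsive links \cite{Shi}. The natural next goal is a checkable necessary and sufficient condition for almost sure consensus.

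For general random matrix products no such condition exists. Paterson \cite{Pa} proved that it is undecidable whether a finite set of integer matrices has a zero product, and this has recently been extended to $2\times2$ matrices \cite{Qu}. Tsitsiklis and Blondel \cite{TB} used zero products to show that Lyapunov exponents are uncomputable. These results do not settle the consensus problem. Its matrices are $I-\tau L$ for unweighted Laplacians $L$, so their off-diagonal entries are $0$ or $\tau$, and a link failure changes only two entries of one row. Structure of this kind can matter: observability and controllability under packet losses are decidable \cite{JKH}.

In this paper, we prove that almost sure sampled-data consensus is undecidable for directed networks with two unreliable links and otherwise perfect links. The link rates are arbitrary fixed rationals in $(0,1)$. The sampling interval is any fixed $\tau=1/D$ with $D$ divisible by an integer that depends on the rates. Thus the network is the only input. In-degree $D+1$ suffices, and this is the smallest in-degree at which an update can fail to be convex. We do not settle the case in which every link is unreliable.

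The proof has three parts. First, a small overshoot lets an unweighted network realize signed filters exactly. Second, such filters can search for a solution of the Post correspondence problem using the timing of successful transmissions. A $p$-adic argument shows that no unintended timing can imitate a solution. Third, we force divergence when there is no solution. Encoding words by integers, and opposing a zero product to an integrality bound, are ideas from \cite{Pa,TB}. Our matrices are not integral and cannot be rescaled, so the third part needs a different argument. We average over unused filter coefficients, in the spirit of Herman \cite{He}.

Section~\ref{sec:pf} formulates the problem and records what can be decided. Section~\ref{sec:con} states the main theorem and constructs the networks. Section~\ref{sec:as} proves consensus and divergence, and Section~\ref{sec:end} concludes.

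\textit{Notations}: $x\vee y$ and $x\wedge y$ are the maximum and minimum. Intervals of time indices consist of integers, called slots. For a prime $p$, $|\cdot|_p$ is the $p$-adic absolute value, with $|p|_p=1/p$. A sum with a unique $|\cdot|_p$-largest term has the same $|\cdot|_p$ as that term. For a polynomial, $P\succeq0$ means that all coefficients are nonnegative.

\section{Problem Formulation}\label{sec:pf}

\subsection{Sampling and Random Networks}

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a directed graph on $\mathsf N$ nodes, without weights, loops or parallel arcs. At time $t_k=k\tau$ a random subgraph $\mathrm G_k$ is available, with in-neighbor sets $\mathscr N_i(k)$ and Laplacian $L(k)$. As in \cite{Wu}, node $i$ has a real state obeying
\[
\dot x_i(t)=\sum_{j\in\mathscr N_i(k)}\big[x_j(t_k)-x_i(t_k)\big],\qquad t\in[t_k,t_{k+1}).
\]
Consequently,
\begin{equation}\label{alg}
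x(t_{k+1})=W(k)x(t_k),\qquad W(k)=I-\tau L(k).
\end{equation}
A \emph{network} is a graph whose arcs are marked reliable or unreliable. We assume the following.
\begin{enumerate}
\item[(A1)] \emph{$\mathrm G$ has a directed spanning tree.}
\item[(A2)] \emph{Reliable arcs belong to every $\mathrm G_k$. Unreliable arcs follow independent stationary two-state Markov chains, with failure rate $q_0\in(0,1)$ and recovery rate $q_1\in(0,1)$.}
\end{enumerate}

\begin{remark}
Independent drops with success probability $q$ correspond to $q_1=1-q_0=q$. The standing assumptions of \cite{Wu} give all arcs the same law, and node-dependent probabilities $q(i)$ are mentioned there as an extension. In the independent case, our networks have $q(i)=q$ at one node and $q(i)=1$ elsewhere.
\end{remark}

\subsection{Consensus Metrics}

Let $\mathfrak X(k)=\max_ix_i(t_k)-\min_ix_i(t_k)$.

\begin{definition}
Algorithm \eqref{alg} achieves almost sure consensus if $\mathfrak X(k)\to0$ almost surely for every initial state. It diverges almost surely from a given initial state if $\limsup_k\mathfrak X(k)=\infty$ almost surely.
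\end{definition}

\subsection{What Can Be Decided}

The next proposition collects consequences of known results.

\begin{proposition}\label{prop:dec}
Let (A1) and (A2) hold, with $\tau,q_0,q_1$ rational.
\begin{itemize}
\item[(i)] Almost sure consensus is decidable for networks with in-degrees at most $1/\tau$.
\item[(ii)] Without a degree bound, there is a procedure that halts exactly on the networks achieving almost sure consensus.
\end{itemize}
\end{proposition}
\textit{Proof.}
Let $\Pi=I-\mathbf{11}'/\mathsf N$. The vector $\Pi x(t_k)$ evolves under the matrices $\Pi W(k)$.

(i) Here $W(k)$ is stochastic, so $\mathfrak X(k)$ is nonincreasing. Almost sure and mean-square consensus are then equivalent, as in \cite[Lemma 1]{Wu}. Mean-square stability of a Markov jump linear system holds exactly when an explicit matrix, rational in our case, has spectral radius less than one \cite{CFM,Wu}. This is decidable.

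(ii) Let $\Phi_k=\Pi W(k-1)\cdots\Pi W(0)$. A stationary ergodic product of bounded matrices tends to zero almost surely if and only if its top Lyapunov exponent is negative \cite[Lemma 3.4]{BP}. This exponent is $\inf_kk^{-1}\E\log\|\Phi_k\|_\infty$. For each $k$, the inequality $\E\log\|\Phi_k\|_\infty<0$ can be checked in rational arithmetic.
\qed

\section{Networks with Two Unreliable Links}\label{sec:con}

An instance of the Post correspondence problem is a finite set of pairs of binary words, called tiles. A solution is a nonempty sequence of tiles whose first words and second words have the same concatenation. Existence of a solution is equivalent to the halting problem \cite{Po,Si}.

Let $\mathscr G_D$ be the class of networks that satisfy (A1), have in-degrees at most $D+1$, and have exactly two unreliable arcs, these being the only arcs that enter one particular node.

\begin{theorem}\label{thm}
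Let (A2) hold with fixed rational $q_0,q_1\in(0,1)$. There is a positive integer $D_0$ with the following property. For every positive multiple $D$ of $D_0$ and $\tau=1/D$, one can compute from any instance of the Post correspondence problem a network in $\mathscr G_D$ such that:
\begin{itemize}
\item[(i)] if the instance has a solution, Algorithm \eqref{alg} achieves almost sure consensus;
\item[(ii)] otherwise, Algorithm \eqref{alg} diverges almost surely from Lebesgue-almost every initial state.
\end{itemize}
In particular, almost sure consensus is undecidable on $\mathscr G_D$.
\end{theorem}

The proof occupies this section and the next. We first fix the constants
\[
p=331,\qquad \rho=(1-q_1)^2,\qquad \mu=\frac1{q_1\wedge(1-q_0)},\qquad D_0=6^{8\lambda+64}p^3,
\]
where $\lambda$ is a positive integer with $6^\lambda\ge\rho^{-18}$. The number $p$ is prime. Given $D$, let $|\tau|_p=p^\kappa$, so that $\kappa\ge3$. Choose an integer $H$ with
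\begin{equation}\label{H}
\log H\ge5+\mu\log D.
\end{equation}

Let $R=\Z[1/D]$, $\Lambda=\{x\in R:|x|_p\le1\}$ and $\eta=-\tau/18\in R$. For an integer $b$, write
\[
x\sim b\quad\text{if}\quad x\in\eta(b+p\Lambda).
\]
Note that $\eta p\Lambda=p^{1-\kappa}\Lambda$. If $x\sim b$ and $0<|b|<p$, then $|x|_p=p^\kappa$.

The numbers $2^i3^j$ with $i,j\in\Z$ are dense in $(0,\infty)$, and $\Lambda$ is dense in $\mathbb R$. We can therefore choose $c_1=-p^22^i3^j$, and then $c_2\in R$ with $c_2/c_1\sim2$, such that
\begin{equation}\label{c}
\phi_\beta:=1+Dc_\beta\in(0,\tau^2),\qquad\beta=1,2.
\end{equation}
Both $c_\beta$ are negative. Moreover $|c_1|_p=p^{-2}$, $|c_2|_p=p^{\kappa-2}$ and $\phi_\beta\in1+p\Lambda$.

\subsection{Reliable Subnetworks as Filters}

The network has a leader without in-neighbors. By subtracting a constant from all states, we take its value to be zero. A \emph{ground node} has the leader as its only in-neighbor. There is one special node $v_0$. All remaining nodes are \emph{filter nodes}. They are ordered, and each has $D$ or $D+1$ in-neighbors, chosen among $v_0$, ground nodes and earlier filter nodes. All these arcs are reliable.

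Let $w$ denote the unit delay. Call a function of $w$ \emph{realizable} if it is the transfer function from the state of $v_0$ to the state of a filter node in such a network.

\begin{lemma}\label{lem:real}
Let $F$ be a polynomial and let $d,\nu$ be positive integers. Suppose that $D^dF\in\Z[w]$, that $w^{d+2\nu+2}$ divides $F$, and that
\[
(1+\tau w)^\nu F\succeq0,\qquad F(1)\le\tau^2,\qquad(\deg F+\nu+1)(1+\tau)^\nu\le D^{d-2}.
\]
Then $F$ is realizable, and a realization can be computed.
\end{lemma}
\textit{Proof.}
If the in-neighbors of a node have transfer functions $G_i$, the node has transfer function
\[
\tau w\sum_iG_i\quad\text{(in-degree $D$)},\qquad\frac{\tau w}{1+\tau w}\sum_iG_i\quad\text{(in-degree $D+1$)}.
\]
Ground nodes have transfer function zero. Ground and filter nodes can be duplicated, so repeated inputs do not require parallel arcs. Hence $\tau w$ is realizable. If $G$ is realizable, so are
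\[
wG,\qquad\frac{(1+\tau)w}{1+\tau w}G,\qquad\frac{w}{1+\tau w}G.
\]
Suppose that $Q\succeq0$, $Q(1)\le1$ and $D^{d+\nu}Q\in\Z[w]$. Then a $D$-ary tree of depth $d+\nu$, whose leaves carry functions $\tau w^{1+i}$ or zero, realizes $\tau w^{1+d+\nu}Q$.

Write $F=w^{d+2\nu+2}P$. Round the coefficients of $(1+\tau w)^\nu P/(1+\tau)^\nu$ down to multiples of $D^{-d}$, and call the result $P_1$. Then
\[
(1+\tau w)^\nu P=(1+\tau)^\nu P_1+P_2,
\]
where $P_i\succeq0$, $P_i(1)\le\tau^2$ and $D^{d+\nu}P_i\in\Z[w]$. Build the trees for $Q=D^2P_1$ and $Q=D^2P_2$. Multiply the first output by $((1+\tau)w/(1+\tau w))^\nu$ and the second by $(w/(1+\tau w))^\nu$. A node that listens to both results and to $D-2$ ground nodes realizes $F$.
\qed

We will choose realizable polynomials $F_\beta=\sum_{\ell\le m}f_{\beta,\ell}w^\ell$ with $F_\beta(1)=\phi_\beta$, for $\beta=1,2$. Let $v_1,v_2$ be distinct nodes realizing them. The only arcs into $v_0$ are the unreliable arcs $(v_\beta,v_0)$, called links $1$ and $2$, with indicators $\xi_\beta(k)$. Every node is reachable from the leader, so the network belongs to $\mathscr G_D$.

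Put $y(k)=x_{v_0}(t_k)$, with $y(k)=y(0)$ for $k<0$. The ground and filter nodes form a stable triangular system driven by $y$, with diagonal entries in $\{1-\tau,0,-\tau\}$. Therefore
\begin{equation}\label{y}
y(k+1)=y(k)+\tau\sum_{\beta=1}^2\xi_\beta(k)\Big[\sum_\ell f_{\beta,\ell}\,y(k-\ell)-y(k)+\epsilon_\beta(k)\Big],
\end{equation}
where the $\epsilon_\beta(k)$ are deterministic and decay exponentially. Let $x^\ast$ be the initial state in which $y(0)=1$ and the triangular system is at its equilibrium for this input. For $x^\ast$, the $\epsilon_\beta$ vanish.

A slot is an \emph{activation} if at least one link is on, and is \emph{silent} otherwise. A \emph{block} is a maximal sequence of activations $k_0<\dots<k_s$ with consecutive gaps at most $m$, together with the sets $B_j\subseteq\{1,2\}$ of links on at $k_j$. Its \emph{span} is $S=k_s-k_0$. Define
\[
h_\beta(\ell)=-\tau\sum_{i\ge\ell}f_{\beta,i}\quad(\ell\ge1),\qquad h_B=\sum_{\beta\in B}h_\beta,\qquad c_B=\sum_{\beta\in B}c_\beta.
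\]
Thus $h_\beta(\ell)=0$ for $\ell>m$.

Suppose that $\epsilon_\beta=0$ and that $y=1$ on $[k_0-m,k_0]$. Let $X_j=y(k_j+1)$ and $X_{-1}=1$. Summation by parts turns \eqref{y} into
\begin{equation}\label{rec}
X_j=X_{j-1}+e_j,\qquad e_j=c_{B_j}X_{j-1}+\sum_{i<j}h_{B_j}(k_j-k_i)\,e_i.
\end{equation}
We call $X=X_s$ the \emph{gain} of the block. Starting from $x^\ast$, each block multiplies $y$ by its gain.

\subsection{Encoding the Correspondence Problem}

Encode binary words by giving the empty word the code $1$, and replacing the code $U$ by $(p+1)U+p\varepsilon$ when the bit $\varepsilon$ is appended. This encoding is injective, because $(U-1)/p$ has digits $1+\varepsilon$ in base $p+1$.

A \emph{run} produces numbers $E_0,E_1,\ldots$, with partial sums $\Sigma_j=E_0+\dots+E_j$. Round $i\ge0$ consists of
\[
(E_{4i},E_{4i+1},E_{4i+2},E_{4i+3})=(1,\ U_i,\ V_i,\ 1+p\Sigma_{4i+2}).
\]
One tile is chosen at the start of each round $i\ge1$. The numbers $U_i,V_i$ are the codes of the two concatenations so far, with $U_0=V_0=1$. After any round $i\ge1$, the run may stop with the \emph{terminal} entry
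\begin{equation}\label{term}
E_j=-1/c_1-\Sigma_{j-1}+U_i-V_i,\qquad j=4i+4.
\end{equation}
All nonterminal entries are integers congruent to $1$ modulo $p$.

The \emph{letter} $a_j$ of step $j\ge1$ records $j\wedge8$, the \emph{phase} $j\bmod12$, the tiles of the current and previous rounds where these exist, and whether the step is terminal. There are finitely many letters, and the possible successors of a letter depend only on that letter. A word $a_1\cdots a_j$ arising from a run is \emph{legal}. The initial letter $a_1$ is unique and has no predecessor.

For a letter $a$ of step $j$, define integers $b_{a,r}$ for $1\le r\le j\wedge8$. If $j\le7$, they are
\[
(-j-1,1,\dots,1).
\]
If $j\ge8$, take $(-1,-1,-1,-1,1,1,1,1)$ and change the entry at $r_\ast$ to $-3$, where $r_\ast\in\{1,2,3,4\}$ and $r_\ast\equiv j\pmod4$. Note that $E_{j-r_\ast}=1$. These integers have three properties.
\begin{enumerate}
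\item[(B1)] For each $a$, they sum to $-2$, and all nonempty initial partial sums are negative.
\item[(B2)] They are nonzero and at most $1$. Also $b_{a,1}\ge-8$, $b_{a,r}\ge-3$ for $2\le r\le4$, and $b_{a,r}=1$ for $r\ge5$.
\item[(B3)] The value $-2$ occurs only for the initial letter.
\end{enumerate}

\begin{lemma}\label{lem:taps}
One can compute $h_{a,r}\in R$ with $h_{a,r}\sim b_{a,r}$ such that every run satisfies
\begin{equation}\label{run}
E_j=\frac{c_2}{c_1}+c_2\Sigma_{j-1}+\sum_{r=1}^{j\wedge8}h_{a_j,r}E_{j-r},\qquad j\ge1.
\end{equation}
\end{lemma}
\textit{Proof.}
Let $a=a_j$. If $j\le7$, this letter determines $E_0,\dots,E_j$. Put $h_{a,r}=\eta b_{a,r}$ for $r<j$, and solve \eqref{run} for the coefficient of $E_0=1$. This gives $h_{a,j}\sim-2-\sum_{r<j}b_{a,r}=b_{a,j}$.

Now let $j\ge8$. Let $\mathcal E$ be the set of $\Lambda$-linear combinations of $E_{j-8},\dots,E_{j-1}$ with coefficients determined by $a$. It contains $1=E_{j-r_\ast}$.

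For every nonterminal index $i\ge4$, the difference $E_i-E_{i-4}$ is $p$ times an integer combination of $E_{i-4},\dots,E_{i-1}$. For a code, this follows from the update rule and the presence of an entry $1$ among those four. For $i\equiv3\pmod4$, the combination is their sum. When $j-4\le i\le j$, the coefficients are determined by $a$. Hence
\[
\sum_{r=1}^4(E_{j-r}-E_{j-r-4})\in p\mathcal E.
\]

If $i\equiv3\pmod4$ and $j-4\le i<j$, then
\[
\Sigma_{j-1}=(E_i-1)/p+E_i+\dots+E_{j-1}\in p^{-1}\mathcal E.
\]
It follows that $E_j\in p^{-2}\mathcal E$, including in the terminal case. Since $c_2\in p^2\eta\Lambda$, $c_2/c_1\sim2$ and $\kappa\ge3$, we obtain
\[
E_j-\frac{c_2}{c_1}-c_2\Sigma_{j-1}-\eta\sum_{r=1}^8b_{a,r}E_{j-r}\in\eta p\,\mathcal E.
\]
Adding the coefficients of this combination to the $\eta b_{a,r}$ gives the $h_{a,r}$.
\qed

Letters will be represented by waiting times. Let $n$ be a large even integer and put $m=17n$. Give letter $a$ the \emph{gap} $g_a=2n+\ell_a$, where the $\ell_a$ are distinct powers of $9$.

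A \emph{window} is a string of $r$ consecutive letters in a legal word, where $1\le r\le8$. Its \emph{lag} is the sum of their gaps. For large $n$, a sum of at most eight gaps determines the multiset of letters, and the phases then determine the order of a window. Such a sum is at most $16.5n$, whereas a sum of nine gaps exceeds $m$.

Let $\W$ be the set of window lags. Its size $\omega$ does not depend on $n$. The lags in $\F=[n,m]\setminus\W$ are called \emph{free}.

\subsection{Choice of the Filters}

Choose $\theta\in p\Lambda$ with $0<19\theta<\phi_1\wedge\phi_2$. Choose an integer $\ell_0\ge8\max_a\ell_a$ with $DH2^{-\ell_0}<\theta$. Put
\[
\Gamma=D\Big(2H+\omega\big(1+\max_{a,r}|h_{a,r}|\big)\Big),
\]
and choose an integer $A>\ell_0+\Gamma/\theta$. None of these constants depends on $n$. With $\mathscr C=\{n\}\cup\{2n,4n,\dots,16n\}$, define
\[
F_\beta^0=\theta\sum_{C\in\mathscr C}(w^{C-A}+w^{C+A})+DH\sum_{\ell=n+\ell_0+1}^m2^{n-\ell}w^\ell+\psi_\beta w^m,
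\]
where $\psi_\beta>0$ is determined by $F_\beta^0(1)=\phi_\beta$.

Adding $D\Delta\,w^{\ell-1}(1-w)$ to a filter increases $h(\ell)$ by $\Delta$. It changes neither the other values of $h$ nor the value of the filter at $1$. We obtain $F_1,F_2$ from $F_1^0,F_2^0$ by two kinds of such adjustments.
\begin{enumerate}
\item At the lag of each window, set $h_2$ equal to $h_{a,r}$, where $r$ is the length and $a$ is the last letter of the window.
\item At each $\ell\in\F$, increase both $h_1(\ell)$ and $h_2(\ell)$ by
\begin{equation}\label{delta}
\delta_\ell=H2^{n-\ell}z_0z_\ell.
\end{equation}
\end{enumerate}
Here $z=(z_0,(z_\ell)_{\ell\in\F})$ has entries in $\{1/K,2/K,\dots,1\}$, where $K=6^{\lambda n}$. We select $n$ and $z$ in Section~\ref{sec:as}.

\begin{lemma}\label{lem:filters}
For every even $n$ above a computable bound and every $z$, the following hold.
\begin{itemize}
\item[(i)] $F_1$ and $F_2$ are realizable.
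\item[(ii)] For $1\le\ell\le m$, we have $h_1(\ell)\sim18$ and $h_2(\ell)\sim b(\ell)$. Here $b(\ell)=b_{a,r}$ at a window lag, and $b(\ell)=18$ otherwise.
\item[(iii)] The numbers $D^nc_\beta$ and $D^\ell(c_\beta+h_\beta(\ell))$, $\ell\ge1$, are integers. This also holds if all $\delta_\ell$ are replaced by zero.
\end{itemize}
\end{lemma}
\textit{Proof.}
The coefficient of $w^m$ in $F_\beta^0$ lies in $1+p\Lambda$, and the others lie in $p\Lambda$. Before adjustment, therefore, $h_\beta(\ell)\sim18$ for $1\le\ell\le m$. Since $\delta_\ell\in\Lambda$, part (ii) follows.

The coefficients of $F_\beta$ have a common denominator dividing $2^{16n}K^2$ times a power of $D$ independent of $n$. By the choice of $D_0$, we have $D^{n/2}F_\beta\in\Z[w]$ for large $n$. Also $w^{n-A}$ divides $F_\beta$. Part (iii) now follows from
\[
c_\beta+h_\beta(\ell)=\tau\Big(\sum_{i<\ell}f_{\beta,i}-1\Big).
\]

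For (i), consider the finitely many polynomials
\begin{equation}\label{vert}
\theta(1+w^{2A})\pm\Gamma w^{A+i-1}(1-w),\qquad0\le i\le\ell_0.
\end{equation}
They are positive on $[0,\infty)$. To see this, apply $v^j(1-v)\le1/(j+1)$ with $v=w$ for $w\le1$, and with $v=1/w$ for $w\ge1$.

By the theorem of Poincar\'e and P\'olya \cite[Section 2.24]{HLP}, a real polynomial $P$ that is positive on $[0,\infty)$ satisfies $(1+\tau w)^\nu P\succeq0$ for all large $\nu$. A search finds one $\nu$ that works for all of \eqref{vert}, and it does not depend on $n$.

Each free adjustment at $\ell>n+\ell_0$, added to the term $DH2^{n-\ell}w^\ell$, has nonnegative coefficients. Every other adjustment occurs in some $[C,C+\ell_0]$ with $C\in\mathscr C$. These adjustments satisfy $D\sum|\Delta|\le\Gamma$, because $|h_\beta|\le\tau$ before adjustment. Those near $C$, added to $\theta(w^{C-A}+w^{C+A})$, give $w^{C-A}$ times a convex combination of \eqref{vert}. Hence $(1+\tau w)^\nu F_\beta\succeq0$. Lemma~\ref{lem:real} applies with $d=n/2$ once $n$ is large.
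\qed

\subsection{Blocks of Zero Gain}

Every block occurs with positive probability, so we must control all blocks, including those that represent no run.

\begin{proposition}\label{prop:zero}
For $n$ and $z$ as in Lemma~\ref{lem:filters}, some block has gain zero if and only if the instance has a solution.
\end{proposition}
\textit{Proof.}
We treat the intended blocks first, and then show that any departure from them keeps the gain nonzero.

\noindent\textbf{Step 1.}
Call the activations $k_0,\dots,k_j$ legal if $B_0=\{1\}$, $B_1=\dots=B_j=\{2\}$, and their gaps are those of a legal word, possibly empty. All their differences are window lags or exceed $m$. By \eqref{rec} and \eqref{run}, they give
\[
e_j=c_1E_j,\qquad X_j=1+c_1\Sigma_j.
\]
At a nonterminal step, $|e_j|_p=p^{-2}$ and $|X_j|_p=1$. At a terminal step, \eqref{term} gives $|e_j|_p=1$ and $X_j=c_1(U_i-V_i)$. Thus a legal block of gain zero exists exactly when there is a solution.

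\noindent\textbf{Step 2.}
Call $j$ \emph{dominant} if $e_j\ne0$, $|e_j|_p\ge|X_j|_p$, and $|e_j|_p>|e_i|_p$ for all $i<j$. By Lemma~\ref{lem:filters}(ii),
\[
|h_B(\ell)|_p=p^\kappa>|c_B|_p\qquad(1\le\ell\le m,\ B\ne\emptyset).
\]
If $j<s$ is dominant, the term containing $h_{B_{j+1}}(k_{j+1}-k_j)$ is therefore the unique largest term of $e_{j+1}$ in \eqref{rec}. Hence
\[
|X_{j+1}|_p=|e_{j+1}|_p=p^\kappa|e_j|_p.
\]
All later indices are then dominant, and all later $X_i$ are nonzero.

A terminal step is dominant. If $2\in B_0$, then $|e_0|_p=p^{\kappa-2}>1$, so the index $0$ is dominant and $X_0\ne0$.

\noindent\textbf{Step 3.}
It remains to consider a first illegal activation $k_{j+1}=k_j+g$ that follows a legal nonterminal sequence. Let $\mathscr L$ be the set of lags $k_{j+1}-k_i\le m$ with $i\le j$. It contains $g$. Its elements are more than $2n$ apart, so there are at most nine. From \eqref{rec},
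\[
\frac{e_{j+1}}{c_1}\sim N:=\sum_{\beta\in B_{j+1}}N_\beta,\qquad N_1=18|\mathscr L|,\qquad N_2=2+\sum_{\ell\in\mathscr L}b(\ell).
\]
We have $|N|\le326<p$, and $N>0$ whenever $1\in B_{j+1}$.

\textit{Claim.} If $N_2=0$, then $g$ is the gap of a letter that legally continues $a_1\cdots a_j$.

The window lags in $\mathscr L$ belong to windows of distinct lengths. By (B2), the negative terms of $N_2$ sum to at least $-17$. So $N_2=0$ forces $\mathscr L\subseteq\W$. Let $g$ be the lag of the window $\mathbf a$, with length $r_0$ and last letter $a$. Then $r_0\le4$, since otherwise all terms are positive. If $j=0$, the claim follows from (B3).

If $j\ge1$, then $g+g_{a_j}\in\mathscr L$, so the letters of $\mathbf a$ together with $a_j$ form a window. By their phases, $a_j$ comes directly before or directly after $\mathbf a$. It cannot come after when $j=1$, since $a_1$ has no predecessor. It cannot come after when $j\ge2$ either: $a_{j-1}$ and $a$ would have the same phase, although $g+g_{a_j}+g_{a_{j-1}}\in\mathscr L$ is a window lag.

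Thus $a_1\cdots a_j\mathbf a$ is legal. The set $\mathscr L$ consists of the lags of its final windows of length at least $r_0$. By (B1),
\[
N_2=-\sum_{r<r_0}b_{a,r},
\]
which vanishes only if $r_0=1$. This proves the claim.

Consequently $0<|N|<p$ at the first illegal activation, and $|e_{j+1}|_p=p^{\kappa-2}>1=|X_j|_p$. So $X_{j+1}\ne0$ and $j+1$ is dominant. By Step 2, the block has nonzero gain.
\qed

\section{Almost Sure Consensus/Divergence}\label{sec:as}

\subsection{Almost Sure Consensus}

\begin{proposition}\label{prop:yes}
If some block has gain zero, Algorithm \eqref{alg} achieves almost sure consensus.
\end{proposition}
\textit{Proof.}
By \eqref{y}, the vector $Z(k)=(y(k),\dots,y(k-m))'$ satisfies
\[
Z(k+1)=M(k)Z(k)+O(\vartheta^k)
\]
for some $\vartheta\in(0,1)$, where $M(k)$ is one of four fixed matrices. Consider the pattern of $m$ silent slots, a block of gain zero, and $m$ further silent slots. The product of the $M(k)$ along this pattern is zero.

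The conditional probability of the pattern, given any past, is bounded below. By the Borel--Cantelli lemma, there is a constant $C$ such that, almost surely, the pattern occurs within $[k-C\log k,k)$ for all large $k$. Then $Z(k)$ depends only on the forcing in that interval, so $\|Z(k)\|\le k^{O(1)}\vartheta^k$. The ground and filter nodes form a stable system driven by $y$, so their states also tend to zero.
\qed

\subsection{Almost Sure Divergence}

Every block after the first is entered from the state in which both links are off. These blocks, each with its following silence, are therefore independent and identically distributed. Below, $\E$ refers to their common law, and $\E_z$ is the uniform average over $z$. Define
\[
\mathcal G(n,z)=\E\log\big(|X|\vee D^{-S-n}\big).
\]

\begin{proposition}\label{prop:growth}
Whether or not the instance has a solution, for every sufficiently large even $n$ there is a $z$ with $\mathcal G(n,z)>0$.
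\end{proposition}

We need some renewal estimates and two lemmas. Implied constants may depend on the instance, the rates and $D$, but not on $n$.

Let $T$ be the mean distance between the starts of successive blocks. A silent slot is followed by another with probability $\rho$. If $\pi_0$ is the stationary probability of silence, then
\[
1/T=\pi_0\rho^{m-1}(1-\rho).
\]
After each activation, the block ends with conditional probability at least a constant times $\rho^m$. Its number of activations is thus dominated by a geometric variable of mean $O(T)$. Since gaps within a block are at most $m$, and gaps between blocks exceed $m$,
\begin{equation}\label{mom}
\E S^2=O(n^2T^2),\qquad\E(S+n)\le T.
\end{equation}
By the renewal--reward theorem, the expected number of occurrences of a pattern per block is $T$ times its long-run frequency per slot.

A \emph{free path} is an increasing sequence of activations from $k_0$ to $k_s$ whose successive differences lie in $\F$. Let $J$ be the largest number of steps in a free path, with $J=0$ if there is none.

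\begin{lemma}\label{lem:path}
$\displaystyle \E J\ge T\Big(\frac1{n+\mu}-n^{O(1)}\rho^{n/4}\Big).$
\end{lemma}
\textit{Proof.}
We discard a small set of blocks, construct a free path in the others, and count its steps.

\noindent\textbf{Step 1.}
Call an interval \emph{sparse} if it contains at most $2\omega$ activations. A \emph{desert} is a sparse interval of $14n$ slots inside $I=[k_0-m,k_s+m]$. Call the block \emph{bad} if
\begin{itemize}
\item[(a)] the left endpoints of two deserts differ by an amount in $[4n,100n]$, or
\item[(b)] $I$ contains a sparse interval of $m+n/2$ slots.
\end{itemize}
In either case, $I$ contains a union of at most two intervals that has at least $m+n/2$ slots and at most $4\omega$ activations. There are $O(n)$ possible shapes for this union. All but $O(1)$ of its slots are silent and follow a silent slot. Such patterns therefore have frequency at most $n^{O(1)}\rho^{m+n/2}$.

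Each slot belongs to the intervals $I$ of at most two blocks. Hence $\mathbb P(\text{bad})\le n^{O(1)}\rho^{n/2}$. By \eqref{mom} and the Cauchy--Schwarz inequality,
\begin{equation}\label{bad}
\E\big[(S+1)1_{\text{bad}}\big]\le Tn^{O(1)}\rho^{n/4}.
\end{equation}

\noindent\textbf{Step 2.}
Suppose that the block is not bad. Its deserts fall into groups. Left endpoints within a group differ by less than $4n$, and those in different groups differ by more than $100n$. The deserts of a group have a common part of at least $10n$ slots, which we call its \emph{core}.

The first group contains $[k_0-14n,k_0-1]$, so all its deserts start before $k_0$. Similarly, all deserts of the last group end after $k_s$. These two groups are distinct, and the deserts of every other group lie inside $[k_0,k_s]$.

For each other group, we choose activations $k^-\le k^+$ such that $[k^-,k^+]$ meets the core and $k^+-k^-\in\F\cup\{0\}$. If the core contains an activation, use it for both. Otherwise, let $t<t'$ be the consecutive activations surrounding the core, so that $10n<t'-t\le m$. Try to pair $t$ with an activation in $[t',t+m]$, or $t'$ with an activation in $[t'-m,t]$, at a distance outside $\W$. If both attempts fail, then $t'-t\in\W$ and $[t'-m,t+m]$ is sparse. This interval has at least $2m-16.5n=m+n/2$ slots, contrary to (b).

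It remains to cross the stretches $[k',k'']$ that lead from $k_0$ or a point $k^+$ to the next point $k^-$ or $k_s$. The separation of the groups gives $k''-k'>m$. By construction, no desert lies in $(k',k'')$.

Start at $k=k'$. While $k''-k>m$, move to the first activation $t\ge k+n$ with
\[
t-k\notin\W\qquad\text{and}\qquad k''-t\notin\W.
\]
These conditions exclude at most $2\omega$ slots, and $[k+n,k+15n)$ is not sparse. So $t<k+15n$, and $k''-t>2n$. Once $k''-k\le m$, move to $k''$. Every step has a free lag, and we obtain a free path.

\noindent\textbf{Step 3.}
Let $Y$ be the number of sparse intervals of $n$ slots in $[k_0,k_s]$. There are at most $1+Y$ stretches. Call a step from $k$ \emph{plain} if it goes to the first activation at or after $k+n$. Any other step of our path either starts in $[k''-2m,k'']$ for some stretch, or has $[k+n,k+2n)$ silent. Thus $O(1+Y)$ steps are not plain.

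Let $J^\ast$ be the number of activations of the block visited by taking only plain steps from $k_0$. These activations are at least $n$ apart. For a step from $k$ to $t$ in our free path, $[k,t)$ contains at most one of them if the step is plain, and at most $17$ otherwise. For every block, therefore,
\[
J\ge J^\ast-O(1+Y)-(S+1)1_{\text{bad}}.
\]

Every slot is an activation with conditional probability at least $1/\mu$. The infinite sequence of plain steps thus has long-run frequency at least $1/(n+\mu)$. It visits the first activation of each block, so $\E J^\ast\ge T/(n+\mu)$. Also $\E(1+Y)\le Tn^{O(1)}\rho^n$. Together with \eqref{bad}, this proves the lemma.
\qed

\begin{lemma}\label{lem:grid}
Let $P\ne0$ be a real polynomial whose lexicographically leading monomial has coefficient $\gamma$ and total degree $d$. Let its variables be independent and uniform on $\{1/K,\dots,1\}$. There are an event of probability at least $1-2d/K$ and a random variable $Q\ge0$ of mean at most $2d$ such that, on this event,
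\[
\log|P|\ge\log|\gamma|-Q.
\]
\end{lemma}
\textit{Proof.}
Number the variables $z_0,z_1,\ldots$ in lexicographic order. Let $P_0=P$, and let $P_{i+1}$ be the leading coefficient of $P_i$ in $z_i$. The last of these polynomials is $\gamma$.

Reveal the variables in reverse order. If the value of $P_{i+1}$ is nonzero, then $P_i=P_{i+1}\prod_\zeta(z_i-\zeta)$, with roots determined by the variables already revealed. Declare failure and stop if $|z_i-\operatorname{Re}\zeta|<1/K$ for one of these roots. Each root causes failure with conditional probability at most $2/K$.

For each root that causes no failure, add $0\vee\log(1/|z_i-\zeta|)$ to $Q$. The conditional mean of this contribution is at most
\[
\frac2K\sum_{j=1}^K\log\frac Kj\le2.
\]
At most $d$ roots are encountered, and the result follows.
\qed

\noindent\textit{Proof of Proposition~\ref{prop:growth}.}
Fix a block. Substituting $X_{j-1}=1+\sum_{i<j}e_i$ in \eqref{rec} and expanding gives
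\begin{equation}\label{paths}
X=1+\sum_{r\ge0}\ \sum_{0\le j_0<\dots<j_r\le s}c_{B_{j_0}}\prod_{i=1}^r\Big[c_{B_{j_i}}+h_{B_{j_i}}(k_{j_i}-k_{j_{i-1}})\Big].
\end{equation}
Regard $X$ as a polynomial in the $\delta_\ell$. A factor with free lag $\ell$ and link set $B$ contains the term $|B|\delta_\ell$. Give the monomial $\prod\delta_\ell^{\alpha_\ell}$ the \emph{duration} $\sigma=\sum\ell\alpha_\ell$.

The lags in each product sum to at most $S$. So only durations $\sigma\le S$ occur, and Lemma~\ref{lem:filters}(iii) shows that a monomial of duration $\sigma$ has its coefficient in $D^{-(S-\sigma)-n}\Z$.

Suppose that $J\ge1$. A free path with $J$ steps contributes a monomial of degree $J$ and duration exactly $S$. Any contribution to this monomial must run from $k_0$ to $k_s$ and take a variable from every factor, since no time is left for another factor. Its coefficient is therefore $c_{B_0}$ times a positive integer. Thus $X$ has total degree $J'\ge J$, and clearly $J'\le S$.

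Now substitute \eqref{delta}, which keeps distinct monomials distinct. Order the variables with $z_0$ first. The leading monomial in $z$ has total degree $2J'$. It comes from a monomial in the $\delta_\ell$ of degree $J'$ and some duration $\sigma\ge nJ'$. Its coefficient $\gamma$ satisfies
\[
|\gamma|\ge H^{J'}2^{nJ'-\sigma}D^{-(S-\sigma)-n}\ge(HD^n)^{J'}D^{-S-n}.
\]

Put $\chi=\log H+n\log D$ and
\[
V=\log\big(|X|\vee D^{-S-n}\big)+(S+n)\log D\ge0.
\]
Lemma~\ref{lem:grid} gives
\[
\E_zV\ge J'\chi\Big(1-\frac{4J'}K\Big)-4J'\ge(\chi-4)J-\frac{4\chi S^2}K.
\]
The final bound also holds when $J=0$, since $V\ge0$.

Average over blocks. We have $T/K=O(\rho^n)$, because $K\ge\rho^{-18n}$. By Lemma~\ref{lem:path} and \eqref{mom},
\begin{align*}
\E_z\mathcal G(n,z)&\ge(\chi-4)\E J-\frac{4\chi\,\E S^2}K-T\log D\\
&\ge T\Big(\frac{\log H-4-\mu\log D}{n+\mu}-n^{O(1)}\rho^{n/4}\Big).
\end{align*}
By \eqref{H}, this is positive for large $n$.
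\qed

\subsection{Proof of Theorem~\ref{thm} and Consequences}

\textit{Proof of Theorem~\ref{thm}.}
For each $n$ and $z$, the number $\mathcal G(n,z)$ can be computed to any prescribed accuracy. Indeed, there are finitely many blocks of each span, with computable rational probabilities and gains. The integrand is bounded in absolute value by a computable multiple of $S+n$, and $S$ has a computable exponential tail bound.

Approximate these numbers in parallel, for all pairs $(n,z)$ covered by Lemma~\ref{lem:filters}, until one is certified positive. Proposition~\ref{prop:growth} guarantees that this search stops for every instance. Output the corresponding network.

If the instance has a solution, Propositions~\ref{prop:zero} and~\ref{prop:yes} give (i).

Otherwise every gain is nonzero. By \eqref{paths} and Lemma~\ref{lem:filters}(iii), $D^{S+n}X$ is an integer. Hence $|X|\ge D^{-S-n}$, and
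\[
\E\log|X|=\mathcal G(n,z)>0.
\]
Starting from $x^\ast$, the value of $y$ after $i$ blocks is the product of their gains. By the strong law of large numbers, its absolute value tends to infinity almost surely. The leader stays at zero, so $\limsup_k\mathfrak X(k)=\infty$.

On each such sample path, the initial states with bounded $\mathfrak X(k)$ form a proper linear subspace. Fubini's theorem gives (ii).
\qed

\begin{corollary}
Let $q_0,q_1,D$ and $\tau$ be as in Theorem~\ref{thm}.
\begin{itemize}
\item[(i)] Almost sure consensus on $\mathscr G_D$ is many-one equivalent to the halting problem.
\item[(ii)] Any procedure that never declares divergence wrongly on $\mathscr G_D$ fails to declare it for some network in $\mathscr G_D$ that diverges almost surely from almost every initial state.
\item[(iii)] There is no computable function $k_\ast(\mathsf N)$ such that every $\mathsf N$-node network in $\mathscr G_D$ achieving almost sure consensus satisfies, for every initial state,
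\[
\mathbb P\big(\mathfrak X(k)\le\mathfrak X(0)\text{ for all }k\ge k_\ast(\mathsf N)\big)\ge\tfrac12.
\]
\end{itemize}
\end{corollary}
\textit{Proof.}
Part (i) follows from Theorem~\ref{thm} and Proposition~\ref{prop:dec}(ii). A procedure contradicting (ii) would recognize exactly the instances without a solution, which is impossible.

Suppose that $k_\ast$ exists, and start the constructed network at the rational state $x^\ast$. For $k'=1,2,\ldots$, compute the probability that $\mathfrak X(k)\le\mathfrak X(0)$ throughout $[k_\ast(\mathsf N),k']$. If the instance has a solution, this probability stays at least $1/2$. Otherwise it tends to zero. Again we could recognize the instances without a solution.
\qed

\section{Conclusions}\label{sec:end}

For networks that mix reliable and unreliable links, no algorithmic criterion can close the gap between almost sure consensus and almost sure divergence. Table~\ref{tab} summarizes the results, which apply to both independent and Markovian links.

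\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & Mean-square consensus & Almost sure consensus\\
\hline
In-degrees at most $D$ & decidable \cite{Wu,CFM} & decidable\\
\hline
In-degrees at most $D+1$ & decidable \cite{Wu,CFM} & equivalent to halting\\
\hline
\end{tabular}
\caption{Networks satisfying (A1) and (A2), with fixed rational rates and $\tau=1/D$, where $D_0$ divides $D$.}\label{tab}
\end{table}

The construction uses very large networks and exact cancellations at special sampling intervals. It leaves open the other sampling intervals, bidirectional graphs, networks with a single unreliable link, and networks in which every link can fail.

\end{document}
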